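# Consistency and contrast thresholds of seeded region growing for photon-count images

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeded region growing (SRG) is a standard segmentation algorithm, and it is the step through which minimum description length (MDL) models of astrophysical images are fitted in practice. Existing consistency theorems concern the global minimizer of the criterion and do not apply to the output of SRG. This paper analyzes the algorithm itself, running means included, on $n\times n$ multi-band Gaussian and Poisson images. For single-pixel seeds, we find the exact limiting probability that SRG followed by MDL merging recovers the number of regions and locates their boundaries to logarithmic accuracy. This probability is positive at every nonzero contrast, however far below the noise. It is always less than one, and it tends to one geometrically in the number of seeds per region. For extended seeds we find the sharp contrast threshold. It is the square root of the critical window of site percolation, which gives $n^{-3/8+o(1)}$ for hexagonal pixels. With $\lambda$ photons per pixel, a jump of order $\lambda^{1/4}$ counts suffices, although the noise is of order $\lambda^{1/2}$, and the exponent $1/4$ cannot be lowered.

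## 1. Introduction

A faint extended source can differ from its background by much less than the noise in one pixel. Its outline must nevertheless be found before a spectrum or a light curve can be extracted. Xu et al. (2021) do this for time series of multi-band images. They stack the images between candidate change points, segment each stack by the seeded region growing (SRG) algorithm of Adams & Bischof (1994), and merge the segments using the minimum description length (MDL) principle. They find empirically that success depends on the seeds and on the counts per pixel, and they recommend at least one seed per region and about 100 counts per source pixel. Our goal is to determine when this segmentation procedure works.

The available theory concerns other estimators. Aue & Lee (2011) and Xu et al. (2021) prove consistency for exact minimizers of information criteria, and Fan & Guan (2018) prove risk bounds for a graph-cut approximation. Work on SRG itself has addressed order dependence (Mehnert & Jackway 1997) and practical variants (Fan & Lee 2015). We know of no consistency theorem for it under noise. The obstacle is feedback: a region selects pixels that resemble its mean, and then recomputes the mean from the selected pixels.

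Percolation has been used to detect objects in thresholded images (Langovoy & Wittich 2011; Arias-Castro & Grimmett 2013). Greedy growth with fixed independent priorities is invasion percolation (Wilkinson & Willemsen 1983), a close relative of watershed segmentation (Cousty et al. 2009). We borrow two ideas from that literature. The accepted priorities settle at the percolation threshold (Chayes et al. 1985), and the invasion first has to escape from a finite pond through an outlet (van den Berg et al. 2007).

Here we treat SRG as a self-interacting invasion percolation. The main new ingredient is a contraction inequality for the running mean, valid whatever the shape of the region. Planarity then converts an arbitrarily small advantage into a correct segmentation. A region percolates in its own territory at a slightly lower priority than its neighbors do, and the circuits it forms there shut the neighbors out permanently.

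## 2. Methodology

The main notation is collected in Table 1.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $n$, $W$ | side of the image, number of energy bands |
| $R_h$, $\mu_h$ | true regions and their standardized means, $h=1,\dots,m$ |
| $\Delta_{gh}$ | contrast $\lvert\mu_g-\mu_h\rvert$ |
| $\Delta_h$ | smallest contrast between $R_h$ and an adjacent region |
| $\bar y$, $\delta$ | running mean of a growing region, dissimilarity |
| $\zeta$ | inverse square root of the count level ($0$ for Gaussian data) |
| $p_c$, $w_n$ | threshold and critical window of site percolation |

### 2.1. The Growing and Merging Steps

Each pixel has four neighbors. All results also hold for hexagonal pixels, obtained by adding one diagonal direction. Each seed is a connected set of pixels and starts one region. We use the sorted-list algorithm published by Adams & Bischof (1994).

1. Each region *queues* the neighbors of its seed. A queued pixel $x$ receives the priority $\delta_x=\delta(y_x,\bar y)$, where $\bar y$ is the current mean of the region that queues it.
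2. The waiting pixel of smallest priority is *popped*. Ties go to the earliest arrival.
3. If its labeled neighbors all belong to one region, the pixel joins that region. The region updates its mean and then queues, in a fixed order, the unlabeled neighbors that have never been queued. Otherwise the pixel is *flagged* as a boundary pixel.
4. Steps 2 and 3 repeat until the queue is empty.

A priority is not recomputed once it has been assigned. At the end, leftover pixels are attached to regions in any way that keeps the regions connected.

The merging step is that of Xu et al. (2021). For a stack of a fixed number $N_T$ of frames, a partition into $r$ segments with areas $a_j$ and perimeters $b_j$ has

$$
\mathrm{MDL}=r\log n^2+\frac{\log 3}{2}\sum_j b_j+\frac W2\sum_j\log(N_Ta_j)-\text{maximized log-likelihood}.
$$

Adjacent segments are merged one pair at a time, each time choosing the merge that gives the smallest MDL. The best partition in this sequence is returned.

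### 2.2. Modeling the Image

**Assumption 1.** Finitely many disjoint simple closed polygons in the open unit square divide it into $m\ge2$ domains. Scaling by $n$ gives the true regions $R_1,\dots,R_m$. Adjacent regions have different means.

This covers separate or nested sources on a background.

**Assumption 2.** The pixel values $y_x\in\mathbb R^W$ are independent and follow one of two models.

*Gaussian model:* $y_x\sim N(\mu_h,I_W)$ on $R_h$, with $\delta(y,\bar y)=|y-\bar y|$ and $\zeta=0$.

*Poisson model:* on $R_h$ the counts in the bands $w=1,\dots,W$ are independent Poisson variables with means $\lambda_w+\mu_{h,w}\sqrt{\lambda_w}$. We set $y_{x,w}=(\text{count}-\lambda_w)/\sqrt{\lambda_w}$ and $\zeta=(\min_w\lambda_w)^{-1/2}$. The dissimilarity $\delta$ is the square root of the Poisson deviance between the pixel's counts and the region's mean counts.

The reference rates $\lambda_w$ only fix the units, and the algorithm does not use them. A contrast of $1$ is one standard deviation of a single pixel.

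The *boundary error* $D$ of an output partition is the smallest $d$ with the following property: the segments can be numbered $1,\dots,m$ so that every pixel farther than $d$ from the true boundaries and the image frame is correctly assigned. We put $D=\infty$ if the number of segments is wrong.

### 2.3. Statistical Consistency

For $Z\sim N(0,I_W)$ and $|v|=d$, let $p(\ell,d)=P(|Z+v|\le\ell)$. Define $t(d)$ and $t_c$ by

$$
p(t(d),d)=p_c,\qquad t_c=t(0).
$$

Thus $t(d)$ is the priority at which a region whose mean is wrong by $d$ begins to percolate. It is continuous and strictly increasing in $d$.

Now run SRG from one pixel on the infinite lattice with $N(0,I_W)$ values. Let the *escape level* $L$ be the supremum of the popped priorities, and put

$$
q(\Delta)=P(L>t(\Delta)).
$$

This function depends only on $W$ and the lattice.

**Theorem 1.** *Fix the means $\mu_h$, and let $n\to\infty$. In the Poisson model let $\zeta\to0$, at any rate. Place $J_h\ge1$ single-pixel seeds in $R_h$, at distinct interior points that are fixed before scaling. Then, for every sequence $d_n$ with $d_n/\log n\to\infty$ and $d_n/n\to0$, SRG followed by MDL merging satisfies*

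$$
P(D\le d_n)\longrightarrow\prod_{h=1}^m\bigl(1-q(\Delta_h)^{J_h}\bigr).
$$

*On this event the number of misassigned pixels is $O_p(n)$. The function $q$ is continuous and nonincreasing, with $q(0)=1$, $q(\infty)=0$, and $0<q(\Delta)<1$ for every $\Delta>0$.*

Because $d_n$ is arbitrary, the boundary error is asymptotically either logarithmic or macroscopic.

### 2.4. Contrast and Count Thresholds

We next let the contrast shrink with $n$. Let $\pi_4(n)$ be the probability, at $p_c$, of four alternating arms from a pixel to distance $n$. The width of the critical window is $w_n=1/(n^2\pi_4(n))$.

**Theorem 2.** *Let $m=2$ and $\Delta=\Delta_{12}\le1$, with $\mu_1,\mu_2$ bounded by a fixed constant. Both $\Delta$ and $\zeta$ may depend on $n$. Give each region one seed, obtained by scaling a fixed filled simple polygon in its interior, and run SRG without merging. There are constants $C_0,c_0>0$, not depending on the regions or the seeds, such that the following hold.*

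*(a) If $\Delta^2/w_n\to\infty$ and $\Delta^2\ge C_0\zeta$, then $D/n\to0$ in probability.*

*(b) If $\Delta^2+\zeta=O(w_n)$, then $\liminf P(D\ge\gamma n)>0$ for some $\gamma>0$.*

*(c) Let $W=1$, and let the inner seed fill all but a sufficiently small fraction of its region. There are arbitrarily large fixed Poisson rates with $\Delta^2\ge c_0\zeta$ for which $P(D\ge\gamma n)\to1$ for some $\gamma>0$.*

For Gaussian data, SRG is therefore consistent if and only if $\Delta/\sqrt{w_n}\to\infty$. For hexagonal pixels, $w_n=n^{-3/4+o(1)}$ (Smirnov & Werner 2001), so the threshold is

$$
\Delta=n^{-3/8+o(1)}.
$$

For square pixels the criterion in terms of $w_n$ is proved here, while the value of the percolation exponent remains a conjecture.

### 2.5. Practical Considerations

*Number of seeds:* One seed pixel per region is never enough for consistency, since its failure probability persists however large the image is. Additional seeds act as independent trials. With $J$ seeds per region the limiting failure probability is at most $m\,q(\min_h\Delta_h)^J$. A sufficiently dense fixed grid of seeds in general position therefore achieves any desired success probability below one.

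*Counts per pixel:* In one band with rate $\lambda$, the condition $\Delta^2\ge C_0\zeta$ asks for a jump of order $\lambda^{1/4}$ counts. With extended seeds and a large image, a small relative contrast $\kappa$ thus needs on the order of $\kappa^{-4/3}$ counts per pixel. Seeing the same contrast in individual pixels would need $\kappa^{-2}$. The obstruction in Theorem 2(c) comes from the counts being integers.

## 3. Summary

We have determined the limiting success probability of SRG with MDL merging, the sharp contrast threshold of SRG with extended seeds, and the worst-case order of the count level that it requires. All three are governed by planar percolation.

Several cases are not covered. These are seeds chosen from the data, the variant of SRG that recomputes every priority after each step, and the subsequent search over change points. We have not evaluated the constants, so the results give the scaling of the count requirement and do not certify a particular figure such as 100.

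## Appendix A. Proofs

Distances between pixels are in the maximum norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### A.1. Results Used

Attach independent uniform variables $U_x$ to the pixels, and call $x$ *$p$-open* if $U_x\le p$. We use three published facts about planar site percolation.

**(P1)** (Kesten 1982; Grimmett 1999.) There is no infinite open cluster at $p_c$. For $p<p_c$, a given pixel lies on an open path of diameter $s$ with probability at most $Ce^{-cs}$. For $p>p_c$, the infinite cluster has positive density, and a rectangle of fixed shape and size $s$ is crossed lengthwise with probability at least $1-Ce^{-cs}$. In that case every box is almost surely surrounded by an open circuit that is connected to infinity outside the box.

**(P2)** (Aizenman & Burchard 1999.) Fix $M$. At $p_c$, the probability that a square of side $3b$ contains an open path of diameter at least $b$ with fewer than $Mb$ pixels tends to zero as $b\to\infty$.

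**(P3)** (Kesten 1987; see also Nolin 2008.) Consider rectangles of fixed shape and size proportional to $n$. If $|p-p_c|=O(w_n)$, open crossings and closed crossings (in the matching lattice) both have probability bounded below. If $(p-p_c)/w_n\to+\infty$, open crossings exist w.h.p. If $(p-p_c)/w_n\to-\infty$, then for each $\gamma>0$ the image w.h.p. contains no open path of diameter $\gamma n$.

Changing $p$ by $o(1/n)$ changes the law of $n^2$ sites by $o(1)$ in total variation. Hence (P3) implies $w_n\ge c/n$.

**Proposition A.1.** *For all $M,\rho>0$ there is $p>p_c$ such that, w.h.p., every connected $p$-open set of diameter at least $\rho n$ in the image has at least $Mn$ pixels.*

*Proof.* Tile the image by blocks of side $b$. Call a block bad if its $3\times3$ block neighborhood contains an open path of diameter at least $b$ with fewer than $M'b$ pixels, where $M'=18M/\rho$. By (P2), choosing first $b$ and then $p>p_c$ makes this as unlikely as we wish. Badness has finite range of dependence, so a union bound over connected families shows that w.h.p. every connected family of at least $\rho n/b$ blocks is at least half good. A set as in the statement meets such a family, and it has at least $M'b$ pixels in the neighborhood of each good block that it meets. Each pixel is counted at most nine times. ∎

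Let $p^+(\ell,d)$ denote $p(\ell,d)$ computed in dimension $W+2$, so that $0<p^+<p$ for $\ell>0$. The Poisson mixture formula for the noncentral $\chi^2$ law gives

$$
\frac{\partial p}{\partial(d^2)}=-\frac{p-p^+}{2}<0. \tag{A1}
$$

For $X\sim N(v,I_W)$ it follows that $E[X-v;\,|X|\le\ell]=\nabla_vp=-(p-p^+)v$.

Let $y$ have true mean $\mu'$, and apply this to $X=y-\bar y$. For any $\mu$, with $p$ and $p^+$ evaluated at $(\ell,|\bar y-\mu'|)$, we obtain

$$
\begin{aligned}
P(\delta(y,\bar y)\le\ell)&=p+O(\zeta),\\
E[y-\mu;\ \delta(y,\bar y)\le\ell]&=(p-p^+)(\bar y-\mu)+p^+(\mu'-\mu)+O(\zeta).
\end{aligned} \tag{A2}
$$

These formulas also hold in the Poisson model, uniformly for bounded $\ell,\bar y,\mu,\mu'$ and small $\zeta$. Indeed, the deviance is convex in $y$ and equals $|y-\bar y|^2(1+O(\zeta))$ on bounded sets. So $\{\delta\le\ell\}$ is a convex set lying between the balls of radii $\ell\pm C\zeta$. The Berry–Esseen theorem for convex sets (Bentkus 2005) bounds the error of the Gaussian approximation by $C\zeta$ on every convex set. Integrating over intersections with half-spaces gives the second formula.

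### A.2. Priorities and Running Means

**Lemma 1.** *The image and independent uniform variables $U_x$ can be constructed together so that, for each queued pixel $x$ and every $\ell$,*

$$
\delta_x\le\ell\iff U_x\le P_x(\ell).
$$

*Here $P_x(\ell)$ is the probability in (A2), evaluated at the mean with which $x$ was queued.*

*Proof.* The algorithm does not use $y_x$ before $x$ is queued. At that moment, generate $\delta_x$ from $U_x$ by the quantile transform, and then generate $y_x$ from its conditional law given $\delta_x$. Given the past, $y_x$ has its prescribed law. The values of seed pixels and of pixels that are never queued are generated independently. ∎

The next lemma controls the feedback. Consider a growing region whose seed lies in a true region of mean $\mu$. Suppose that it currently has $k$ pixels and has queued $N$ pixels, so that $N\le6k$. For $e>0$, let $B$ count those of the $N$ pixels that have been flagged or were queued when $|\bar y-\mu|>e$. Let $F$ count those that lie in other true regions, and let $\Delta$ bound their contrasts with $\mu$.

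**Lemma 2.** *Fix $T$. There are $c,C>0$, depending only on $T$ and $W$, and a random variable $V\ge1$ with $P(V>v)\le C/v$, such that the following holds at all times and for all $e\le2T$.*

*Suppose that the true means, the earlier means of the region, and all priorities popped so far are bounded by $T$. Suppose also that the seed is a single pixel or has mean within $e/2$ of $\mu$. Then*

$$
|\bar y-\mu|\le(1-c)e+\frac{\Delta F+C\,(B+\zeta N+N^{0.7}+V)}{k}. \tag{A3}
$$

*Pixels that are already waiting when the process starts are allowed, provided they are counted in $B$.*

*Proof.* Number the pixels in the order in which the region queues them. Let $\ell_i$ be the largest priority popped since pixel $i$ was queued, or $0$ if there has been no pop. A popped pixel has $\delta_i\le\ell_i$, and a waiting pixel has $\delta_i\ge\ell_i$. The thresholds $\ell_i$ depend on the future, but they are nonincreasing in $i$. This permits a uniform law of large numbers.

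Take a grid of mesh $T/K$ on $[-T/K,T]$, where $K=\lceil N^{1/3}\rceil$. Let $g$ be the constant $1$ or a coordinate of $y-\mu$. For a grid value $\ell$, center $g(y_i)1\{\delta_i\le\ell\}$ at its conditional mean given the history before pixel $i$ is queued. Replace the term by zero if the running mean exceeds $T$ or if there is no $i$th pixel. This gives bounded martingale differences.

By Azuma's inequality, outside an event of probability $N^{-2}$, their sums over all intervals $I\subset[1,N]$ are at most $C\sqrt{|I|\log N}$ in absolute value, for all $g$ and all grid values. Let $V$ be the last $N$ for which this fails, or $1$ if there is none.

Choose consecutive grid values $\ell_i^-<\ell_i\le\ell_i^+$. The indicator that pixel $i$ has been popped lies between $1\{\delta_i\le\ell_i^-\}$ and $1\{\delta_i\le\ell_i^+\}$. By monotonicity, $[1,N]$ splits into at most $K+1$ intervals on which $\ell_i^\pm$ are constant. The total martingale error is therefore $O(\sqrt{KN\log N})$, by Cauchy–Schwarz. By (A2), replacing one indicator by the other costs a further $O(N/K+\zeta N)$.

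Write $p_i,p_i^+$ for the quantities in (A2) at level $\ell_i$, and put $E=B+\zeta N+N^{0.7}+V$. Let $a$ be the size of the seed. Summing (A2) gives

$$
\sum_ip_i=k-a+O(E),\qquad
k|\bar y-\mu|\le\frac{ae}2+e\sum_i(p_i-p_i^+)+\Delta F+O(E).
$$

The term $O(E)$ also absorbs the case $N\le V$ and the contribution of a single-pixel seed.

On the range considered, $p^+$ is bounded below wherever $p\ge1/12$. Hence $p^+\ge2c(p-1/12)$ for some $c\in(0,1/4]$. Since $N\le6k$,

$$
\sum_i(p_i-p_i^+)\le(1-2c)(k-a)+ck+O(E).
$$

Substituting this and using $1-2c\ge1/2$ proves (A3). ∎

We apply (A3) inductively. If its last term stays below $ce$, a mean that is within $e$ of $\mu$ remains so.

### A.3. An Isolated Seed

**Lemma 3.** *For one seed pixel on the infinite lattice with $N(0,I_W)$ values, almost surely $\bar y\to0$, the upper limit of the popped priorities is at most $t_c$, and $t_c<L<\infty$. The level $L$ is attained at a unique step and its law has no atoms. For every $t>t_c$ we have $0<P(L\le t)<1$.*

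*Proof.* There are at most $C^k$ connected sets of $k$ pixels containing the seed. A Gaussian tail bound and a union bound show that the means of all these sets are almost surely bounded. So $e_*=\limsup|\bar y|$ is finite.

Take $e>e_*$ and $t>t(e)$. All pixels outside some box are queued with $|\bar y|\le e$. By (P1), this box is surrounded by a $p(t,e)$-open circuit joined to infinity outside the box. The region eventually meets that circuit. From then on, Lemma 1 shows that some waiting pixel has priority at most $t$. Thus $L<\infty$, and the upper limit of the popped priorities is at most $t(e_*)$.

Lemma 2 now applies with some finite $T$, with $B$ bounded and $F=0$. It gives $e_*\le(1-c)e$ for all $e$ slightly larger than $e_*$. Hence $e_*=0$.

If $L\le t_c$, then (A1) and Lemma 1 make every popped pixel $p_c$-open, contradicting (P1). So $L>t_c$, and $L$ is attained. Each priority has a continuous conditional law given the past, which yields uniqueness and the absence of atoms.

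With positive probability all neighbors of the seed have priority above $t$, so $P(L\le t)<1$.

For the other inequality, choose $e$ with $t(e)<t$, and let $\varepsilon<\min(e/2,t/6)$. Condition on the event that $|y_x|\le\varepsilon$ throughout a square $Q$ of side $r$ about the seed and that $4\varepsilon<|y_x|<5\varepsilon$ on its outer boundary. The region then fills $Q$ first, leaving $O(r)$ waiting pixels with priorities below $t$.

Restart the process with $Q$ as the seed. With conditional probability tending to one as $r\to\infty$, we have $V\le r$ and an infinite $p(t,e)$-open path leaves the outer boundary of $Q$. For large $r$, Lemma 2 then keeps $|\bar y|\le e$, while the path always supplies a waiting pixel of priority at most $t$. Hence $P(L\le t)>0$. ∎

This proves the assertions about $q$ in Theorem 1.

In the finite image, surround the seeds by disjoint squares of radius $\rho n$, well inside their true regions. The *isolated run* of a seed is SRG started from that seed alone and stopped when it reaches the edge of its square. These runs are independent. Let $L_s$ be the largest priority popped in the run of seed $s$, and call the corresponding pixel its *outlet*.

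**Lemma 4.** *In the setting of Theorem 1, $L_s$ converges in law to $L$, and the largest running mean is $O_p(1)$. The final size of an isolated run, divided by $n$, tends to infinity in probability. For all $e,\varepsilon>0$ there is $k_1$ such that, with probability at least $1-\varepsilon$ for large $n$, the outlet is unique and occurs within $k_1$ steps, and $|\bar y-\mu|\le e$ after $k_1$ steps.*

*Proof.* Any fixed number of steps converges in law to the process of Lemma 3, because that process has no ties.

Fix $t>t_c$, and choose $e'\le e$ with $t(e')<t$ and then $p'\in(p_c,p(t,e'))$. By Lemma 3, choose $k'$ so that the limiting process has $|\bar y|<e'$ after $k'$ steps with probability close to one. By (P1), with probability close to one there is a $p'$-open circuit within a bounded distance of the seed that surrounds the ball of radius $k'+1$ and is joined, outside that ball, to the edge of the square.

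Choose $k_1$ so large that the region must have met this circuit by step $k_1$, and that the last term of (A3), with $B\le6(k'+1)$, is below $ce'$ for $k\ge k_1$ with probability close to one. Convergence in law gives $|\bar y-\mu|\le e'$ between steps $k'$ and $k_1$. Afterwards, Lemma 2 preserves this bound, and the open connection keeps the popped priorities at most $t$.

Since $t>t_c$ is arbitrary and $L>t_c$ almost surely, the claims about $L_s$, the outlet and the means follow. Moreover, all pixels added after step $k_1$ are $(p(t,0)+O(\zeta))$-open, and they contain a path of diameter at least $\rho n/2$. Taking $t$ close to $t_c$ and applying Proposition A.1 proves the claim about the size. ∎

### A.4. Proof of Theorem 1

Let $\Gamma$ consist of the true boundaries, the frame and the seeds, and let $d(x)$ be the distance from $x$ to $\Gamma$. Fix $p_-<p_c<p_+$ and $k_1$. Let $Y$ contain the pixels within distance $k_1+3$ of a seed, those within distance $3$ of a true boundary, and those within distance $3$ of a $p_-$-open path starting next to a true boundary.

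**Lemma 5.** *There are connected $p_+$-open sets $K_h\subset R_h\setminus Y$, with $|K_h|\ge cn^2$ w.h.p., having the following property. Call $x\in R_h$ safe if a circuit of $K_h$ surrounds $x$ within distance $d(x)/2$. Then*

$$
P(x\text{ is not safe})\le Ce^{-c\,d(x)}.
$$

*Proof.* Call a square of side $s$ good if it avoids $Y$ and every $s/10\times s/30$ rectangle in it, in either orientation, has a lengthwise $p_+$-open crossing. These crossings form a connected net that surrounds the center. By (P1), a square at distance at least $s$ from $\Gamma$ is good with probability at least $1-Ce^{-cs}$.

Fix such a square $Q_h\subset R_h$ with side proportional to $n$. Let $K_h$ be the $p_+$-open component of $R_h\setminus Y$ containing its net, or the empty set if $Q_h$ is not good. The infinite cluster has positive density, and each of its pixels in the middle of $Q_h$ is joined to the net. This gives $|K_h|\ge cn^2$ w.h.p.

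Since the domain is polygonal, $x$ can be joined to $Q_h$ by a Whitney chain of squares. The first is centered at $x$ with side a small multiple of $d(x)$. Each is at least its own side away from $\Gamma$, and consecutive squares have comparable sides and overlap substantially. None has side below $c\,d(x)$, and there are boundedly many of each dyadic size. If all of them are good, their nets connect and $x$ is safe. Summing the failure probabilities proves the bound. ∎

Let $X$ be the union of $Y$ and the unsafe pixels. By Lemma 5 and (P1), $|X|=O_p(n)$, and w.h.p. $X$ lies within $C\log n$ of $\Gamma$. The component of $X$ at each seed has size $O_p(1)$.

*Step 1: choice of constants.* Fix $\varepsilon>0$. We work on an event of probability at least $1-O(\varepsilon)$.

Choose $T$ to exceed by at least $1$ all true means, all running means of the isolated runs, all $L_s$ and all $t(\Delta_{gh})$. By Lemmas 3 and 4, choose $\eta\in(0,1)$ so that the $L_s$ are more than $3\eta$ from each other and from every $t(\Delta_{gh})$. We also require that the $L_s$, and the $t(\Delta_{gh})$ of adjacent pairs, exceed $t_c+3\eta$.

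Next choose $e>0$ and $p_-<p_c<p_+$ using Lemma 1 and continuity. For large $n$, a pixel of $R_h$ queued with a mean within $e$ of $\mu_g$ then satisfies

$$
U_x\le p_+\ \Rightarrow\ \delta_x\le t(\Delta_{gh})+\eta,
\qquad
\delta_x\le t(\Delta_{gh})-\eta\ \Rightarrow\ U_x\le p_-. \tag{A4}
$$

This includes the case $g=h$. Take $k_1$ from Lemma 4, and then $C_1$ with $|X|\le C_1n$. Finally, take a constant $M$ much larger than $C_1/e$. We may assume that every isolated run has at least $Mn$ pixels.

In each $R_h$, call the seed with the smallest $L_s$ the *winner*, and write $L_h$ for that level. Call $R_h$ *sealed* once its winner has labeled all of $K_h$. No other region can subsequently reach a safe pixel of $R_h$, because the circuit around that pixel encloses no seed.

Call a pop *premature* if the pixel was queued by the winner of $R_g$, lies in an unsealed region $R_h\ne R_g$, and has priority above $t(\Delta_{gh})-\eta$.

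*Step 2: growth before a premature pop.* We claim that the following statements hold until the first premature pop, or until all regions are sealed.

(i) After its first $k_1$ steps, the mean of each winner is within $e$ of its true mean.

(ii) While $R_h$ is unsealed, no popped priority exceeds $L_h$. Regions other than its winner label or queue pixels of $R_h$ only in $Y$.

(iii) From the time the winner of $R_h$ pops its outlet until $R_h$ is sealed, no other region moves, and the winner makes no premature pop.

We prove these together by induction over the pops.

Until it reaches the edge of its square, the winner of $R_h$ is undisturbed, by (ii), and follows its isolated run. It therefore always has a waiting pixel of priority at most $L_h$. The other seeds of $R_h$ cannot pass their outlets, so they stay in $Y$. A winner entering from outside labels only $p_-$-open pixels, by (i) and (A4), so it also stays in $Y$. In sealed regions, intruders stay in $X$. Distinct boundary curves are a distance of order $n$ apart, so a winner can enter only adjacent regions.

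When the outlet is popped, all waiting pixels of other regions have priority at least $L_h$. The winner's later priorities in its isolated run are smaller, so it alone moves until it reaches the edge of its square. By then it contains a safe pixel, and hence a pixel of $K_h$.

As long as $K_h$ is not exhausted, one of its pixels is waiting. Such a pixel was queued by the winner after step $k_1$ and cannot be flagged, because $K_h$ avoids $Y$. By (A4), its priority is at most $t_c+\eta$. All pops until sealing therefore have priority at most $t_c+\eta$. This proves (ii) and (iii).

Statement (i) holds during the isolated run by Lemma 4. Afterwards $k\ge Mn$. Every flagged pixel, and every pixel queued in a foreign region, is in or adjacent to $X$. Thus $B+F\le CC_1n$, and the last term of (A3) is at most $CC_1/M+o(1)<ce$. This proves (i).

*Step 3: success.* Suppose that $L_h<t(\Delta_h)$ for every $h$. By (ii) and the separation in Step 1, no pop is premature. Every region is therefore sealed.

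At the end of SRG, each winner agrees with its true region outside $X$. Its mean tends to the true mean, since $|X|=O(n)$ and $\max_x|y_x|=O_p(\log n)$. Every other seed has produced a segment of size $O_p(1)$, surrounded by the local winner.

Merging such a small segment into its winner costs $O_p(1)$ in log-likelihood and saves at least $2\log n-o(1)$ in penalty. Merging two adjacent winners costs at least $cn^2$ in log-likelihood, whereas the entire penalty is $O(n)$. The greedy procedure thus absorbs all small segments first, lowering MDL each time, and every later partition has larger MDL. The selected partition has $m$ segments, $D\le C\log n$, and at most $C_1n$ misassigned pixels.

*Step 4: failure.* Suppose that $L_h>t(\Delta_h)$ for some $h$. Exchanging the two regions if necessary, there is an adjacent ordered pair $(g,h)$ with

$$
L_h>\max\{L_g,\,t(\Delta_{gh})\}. \tag{A5}
$$

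Choose the pair that minimizes the right side, and call the minimum $t^\dagger$. Let $L^*$ be the largest winning level that is at most $t^\dagger$.

No pop is premature before the region with level $L^*$ is sealed. To see this, suppose that the first premature pop came earlier, made by the winner of $R_{g'}$ in $R_{h'}$. By (ii) and separation, $(g',h')$ satisfies (A5), with $t(\Delta_{g'h'})<L^*$ and $L_{g'}\le L^*$. Minimality forces $L_{g'}=L^*$, which contradicts (iii).

Hence all regions with winning level at most $t^\dagger$ become sealed. Their winners then have at least $cn^2$ pixels, including pixels deep inside their own regions.

Assume that the final output has $D\le d_n$. Merging never splits a segment, so none of these winners ever labels a pixel deeper than $d_n$ in another region. Continue until no waiting priority is at most $t^\dagger+\eta$. The seeds of unsealed regions remain undisturbed and do not pass their outlets. The sealed winners have $B+F=O(nd_n)=o(n^2)$, so Lemma 2 keeps their means within $e$ of the truth.

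By (P1), w.h.p. a $p_+$-open path runs from a safe pixel of $R_g$ across the common boundary to depth $\gamma n$ in $R_h$, for a small fixed $\gamma$. It can be chosen a distance of order $n$ from the seeds and the other boundary curves, so no other region comes near it. The path meets $K_g$. By (A4), each of its pixels receives a priority at most $t^\dagger+\eta$ when queued. The winner of $R_g$ therefore labels the whole path, contradicting $D\le d_n$.

Up to probability $O(\varepsilon)$, the event $\{D\le d_n\}$ thus coincides with the event that $L_h<t(\Delta_h)$ for all $h$. Independence of the isolated runs and Lemma 4 give the stated limit. ∎

### A.5. Proof of Theorem 2

Each seed has at least $cn^2$ pixels, so its mean has error $O_p(1/n)$. In (A3),

$$
(N^{0.7}+V)/k=O_p(n^{-0.6})=o_p(\sqrt{w_n}).
$$

*Part (a).* Put $e=\Delta/4$ and $t^*=t(\Delta/2)$, and run SRG until no waiting priority is at most $t^*$. By (A1) and Lemma 1, for large $C_0$ there are $p_\pm=p_c\pm c\Delta^2$ with the following properties, valid while both means are within $e$ of the truth. A $p_+$-open pixel queued by its own region has priority at most $t^*$. A pixel labeled by the wrong region is $p_-$-open.

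Fix a small $\gamma>0$. By (P3), w.h.p. neither region penetrates deeper than $\gamma n$ into the other. Hence $F\le C\gamma n^2$, and all flagged pixels lie in this boundary layer.

We need a finer bound on the number of flagged pixels. Choose $t_0=t_c-O(\Delta^2)$ so that every pixel with priority below $t_0$ is $p_-$-open. We claim that every flagged pixel $x$ has $\delta_x\ge t_0$.

Such a pixel has a neighbor $z$ that was labeled, while $x$ was waiting, by the region that did not queue $x$. The seeds are a distance of order $n$ apart, so (P3) shows that some priority of at least $t_0$ had been popped by the time $z$ was labeled. Consider the last such pop, possibly that of $z$ itself. All pixels waiting at that moment had priority at least $t_0$. The subsequent pops up to $z$ therefore descend from that one pixel, and all were queued by the region of $z$. So $x$ was already waiting at that moment, which proves the claim.

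It follows that flagged pixels have $|U_x-p_c|\le C\Delta^2$. Counting such pixels in the boundary layer gives $B\le C\gamma\Delta^2n^2$ w.h.p. Now (A3) yields

$$
|\bar y-\mu|\le(1-c)\Delta/4+C'\gamma\Delta+C\zeta+o_p(\Delta),
$$

where only $C'$ depends on the geometry. For large $C_0$ and small $\gamma$ this is at most $e$, so the means stay accurate throughout the run.

By (P3), w.h.p. each true region contains a connected $p_+$-open net of mesh $\gamma n$ that meets its seed and avoids the boundary layer. The net encloses every pixel farther than $C'\gamma n$ from the boundary and the frame. When the run stops, each net has been labeled by its own region. Hence $D\le C'\gamma n$ w.h.p., and $\gamma$ is arbitrary.

*Part (b).* Run SRG until no waiting priority is at most $t_c$. As long as no pixel is flagged, (A3) with $F\le6k$ keeps both means within $K\sqrt{w_n}$ of the truth, for a large constant $K$. By (A1) and (A2), every queued pixel then has $|P_x(t_c)-p_c|\le K'w_n$.

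Consider two events. The first is that a circuit of the matching lattice with $U_x>p_c+K'w_n$ surrounds seed 1 within a thin annulus. The second is that a $(p_c-K'w_n)$-open path runs from seed 2 to depth $\gamma n$ in $R_1$, within a corridor lying outside that annulus. The events are independent. By (P3) and the FKG inequality, each has probability bounded below.

When both occur, no pixel of the circuit is popped during the run. The two regions stay separated, nothing is flagged, and region 2 labels the whole path. Thus $D\ge\gamma n$, after decreasing $\gamma$ if necessary.

*Part (c).* We work in counts and let $R_2$ be the inner region. For a large integer $j_0$, define $\lambda$ by $2t_c\sqrt\lambda=j_0-1/2$. In the two expansions below, $o(\cdot)$ refers to $\lambda\to\infty$.

Suppose that the running mean is $\nu=\lambda+O(\lambda^{1/4})$. The deviance of the count $\nu+z\sqrt\nu$ is $z^2-z^3/(3\sqrt\nu)+O(1/\nu)$. So the counts with priority at most $t_c$ are the integers in an interval with

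$$
\text{center }\ \nu+t_c^2/6+o(1),\qquad \text{length }\ j_0-1/2+o(1). \tag{A6}
$$

Next take a Poisson rate $\lambda+O(\lambda^{1/4})$ and a run of $j=j_0+O(1)$ consecutive integers centered at distance $u=O(\lambda^{1/4})$ from that rate. Let $\phi$ be the standard normal density. By Stirling's formula, the run has probability

$$
p_c+\phi(t_c)\left(\frac{j-j_0+1/2}{\sqrt\lambda}-\frac{t_cu^2}{\lambda}\right)+o(\lambda^{-1/2}). \tag{A7}
$$

The skewness correction to the density is odd, so it contributes only $o(\lambda^{-1/2})$ on this nearly symmetric interval.

Fix $\beta>0$ with $t_c\beta^2<1/2$. Choose the rates of $R_2$ and $R_1$ so that

$$
\lambda^{(2)}\in[\lambda,\lambda+1),\qquad
\lambda^{(2)}+\frac{t_c^2}6\in\mathbb Z+\frac{j_0-1}2,\qquad
\lambda^{(1)}=\lambda^{(2)}+\lfloor\beta\lambda^{1/4}\rfloor+\frac12 .
$$

Then $\Delta^2\ge\beta^2\zeta/2$ for large $\lambda$.

Suppose that both running means are within $1/8$ of a count of their true rates. By (A6), the interval of region 2 contains $j_0$ integers, while that of region 1 contains only $j_0-1$. By (A7), at level $t_c$ region 2 is uniformly supercritical in both true regions, and region 1 is uniformly subcritical.

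Fix such a $\lambda$ and let $n\to\infty$. Run SRG until no waiting priority is at most $t_c$, or until region 2 reaches depth $\gamma n$ in $R_1$. By (P1), region 1 stays within $C\log n$ of its seed, so nothing is flagged if $\gamma$ is small.

Apply (A3) with $e=\zeta/8$. For region 1, its last term is $o_p(1)$. For region 2, let $\alpha$ be the fraction of $R_2$ outside the seed. The last term is then at most $C\alpha\zeta+C'\gamma+o_p(1)$. This is below $ce$ if $\alpha$ is small, independently of $\lambda$, and $\gamma$ is small depending on $\lambda$. Both means therefore stay within $1/8$ of a count of their rates.

By (P1), w.h.p. a path that is open at the supercritical parameter of region 2 joins seed 2 to depth $\gamma n$ in $R_1$. While this path is not fully labeled, some waiting priority is at most $t_c$. Hence region 2 reaches depth $\gamma n$ in $R_1$, and $D\ge\gamma n$ w.h.p. ∎
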